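# Answering k-Facility Relocation Queries over Moving Users: An Index with Local Error for Planar Road Networks of Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-facility relocation (k-FR) problem asks which $k$ facilities to move, and where, so that the total travel distance of the users drops the most. This gain is often a small part of the total, so even a $(1+\varepsilon)$-approximation of the total can miss it entirely. The gain itself has no polynomial-time multiplicative approximation unless NP ⊆ BPP.

We present a randomized index whose error involves only the users who change facility. Its answer gains at least $1-\varepsilon$ times as much as any relocation $O$ of at most $k$ facilities, minus $\varepsilon$ times the distance travelled under $O$ by the users whom $O$ reassigns. We assume that the network is planar, that return trips are at most $\gamma$ times as long as outward trips, and that lengths and user weights are integers at most $W$. For fixed $\varepsilon$ and $\gamma$, up to factors polylogarithmic in $nW$, the index is built in time $n$, follows a change in user weight in constant time, and answers a query for any $k$ in time $k$. The existing facilities stay fixed between rebuilds. The result extends to networks excluding a fixed minor, with polynomial construction time. For polynomially bounded $W$, it also yields an almost-linear-time approximation scheme for planar $p$-median with exactly $p$ facilities.

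**CCS CONCEPTS:** • Theory of computation → Facility location and clustering; Data structures design and analysis.

**KEYWORDS:** Facility Relocation, Road Network, Approximation Scheme, Dynamic Index

## 1 INTRODUCTION

Facilities are placed to suit a population, and the population then moves. Facility relocation repairs the mismatch. Given existing facilities $F$, candidate locations $C$ and a budget $k$, the k-FR problem replaces at most $k$ members of $F$ by members of $C$. The objective is the *gain* $\Delta$, the reduction in the total distance from the users to their nearest facilities.

Wang, Li, Wang and Cui [30] sought an efficient algorithm with a guarantee on the gain, for mobile users on a directed road network. They also showed why the problem is delicate: several moves may pay off together although none pays off alone. Three obstacles stand in the way of their goal.

Firstly, the gain is a difference of two large quantities. Suppose that a chain with a thousand branches can save one percent of all travel by moving five of them. A solution within two percent of the optimal total may then be worse than doing nothing.

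Secondly, a purely multiplicative guarantee is unavailable. Finding a positive gain whenever one exists is NP-hard even on undirected planar networks, and the ratio stated in [30] does not hold (Section 6).

Thirdly, users keep moving. An operator wants to ask about different budgets at different times without processing the whole network again.

We address these obstacles by confining the error to the part of the population that a relocation touches. Let $L(O)$ be the distance travelled, after relocation $O$, by the users who change facility. Our answer $S$ satisfies

$$\Delta(S)\ \ge\ (1-\varepsilon)\,\Delta(O)-\varepsilon\,L(O)\qquad\text{for every relocation } O \text{ within the budget.}\tag{1}$$

Users whom $O$ leaves alone contribute no error, however numerous they are.

The contributions are as follows. Throughout, $\varepsilon$ and the asymmetry bound $\gamma$ are constants, and lengths and weights are integers at most $W$.

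- On planar networks, we give an index achieving (1) with high probability. Construction, updates and queries take time $n$, $1$ and $k+1$, respectively, times a power of $\log(nW)$. The guarantee holds even if updates depend on earlier answers. On minor-free networks only the construction time changes (Theorem 4.3).
- We derive a $(1+\varepsilon)$-approximation for $p$-median on the same planar networks, in time $n\cdot\mathrm{polylog}(nW)$ for every $p$ (Corollary 4.4). The published schemes that we know for unrestricted $p$ take time $n^{\mathrm{poly}(1/\varepsilon)}$ [11] or open $(1+\varepsilon)p$ facilities [13].
- We show that, unless NP ⊆ BPP, one cannot drop the additive term, the bound on asymmetry, or the restriction on the network (Proposition 6.1).

The results are theoretical. The exponent of the logarithm is doubly exponential in $\mathrm{poly}(\gamma/\varepsilon)$, and we report no experiments.

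Section 2 reviews related work. Sections 3 and 4 give the tools, the problem and the main theorem. Section 5 presents and analyzes the index. Section 6 examines the assumptions, and Section 7 concludes.

## 2 RELATED WORK

**Facility relocation.** Single relocations were studied in Euclidean space by [28] and on road networks by [31]. The latter gives an index for $k=1$ and a greedy heuristic for larger $k$. The general problem is the subject of [30]. If the objective is the remaining total distance, k-FR reduces to budgeted red-blue median, for which local search gives a $(5+\varepsilon)$-approximation in general metrics [20]. Closing facilities without opening any admits an approximation scheme parameterized by the number closed [7]. Both guarantees are relative to the total distance.

**Min-dist on the road.** In general metrics, recent preprints approximate $p$-median within 1.95 [6] and $1+2/e+\varepsilon$ [27]. On minor-free graphs, local search is an approximation scheme whose polynomial degree grows with $1/\varepsilon$ [11]. On planar graphs, [13] makes the degree independent of $\varepsilon$ by allowing extra facilities. Near-linear time is known in doubling metrics [10]. That work is the closest to ours in method. From it we take the idea of repairing a random decomposition with a reference solution, by moving badly separated users to their reference facility and keeping badly separated facilities open.

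**Low-treewidth embeddings.** Planar metrics embed into constant treewidth with additive error proportional to the diameter [19]. They embed into polylogarithmic treewidth with expected distortion $1+\varepsilon$ when the aspect ratio is polynomial [12]. Constant treewidth with constant expected distortion is impossible [8], so we let each pair fail with small probability.

Our construction uses random hierarchies with portals, as in [1], and contracts clusters so that short paths have few hops, as in [9]. Our hub lists are a form of weak reachability sets, which are used for related purposes in [5, 16]. The pairing of facilities in Lemma 5.6 follows [23]. Rounding table entries and distance labels on a shallow tree decomposition follows [24, 26]. To these ideas we add an accounting that never overstates the gain and is exactly zero on unaffected users. It gives both the local error and tables small enough to update.

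## 3 PRELIMINARIES

### 3.1 Road Networks and Mobile Users

A *road network* is a strongly connected directed graph $G=(V,E)$ with $n\ge2$ vertices and integer arc lengths in $[1,W]$. Its directed distance is $d$, and $d(v,S)=\min_{s\in S}d(v,s)$. It has *asymmetry at most* $\gamma$ if $d(v,u)\le\gamma\,d(u,v)$ for all $u,v$. Undirected networks have $\gamma=1$. Planarity and minors refer to the underlying undirected graph. All facility, candidate and user locations are vertices.

A mobile user is a probability distribution over reference locations. By linearity, the expected total distance depends only on the total probability at each vertex [14, 30]. We therefore give each vertex $v$ a weight $w_v$, scaled to an integer in $[0,W]$, and call $v$ a user. Moving one reference location changes two weights.

Write $\Lambda=\log_2(2nW)$ and $x^+=\max(x,0)$. Constants in $O(\cdot)$ may depend on $\varepsilon$, $\gamma$ and the excluded minor.

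### 3.2 Decomposition Tools

In Facts 3.1 and 3.2, graphs are undirected and exclude a fixed minor. The constants and polynomial degrees there depend only on that minor.

**Fact 3.1 [17, 25].** *Given edge lengths and $R>0$, one can sample in $O(n\log n)$ time a vertex partition with two properties. Vertices in the same part are at distance at most $R$ in the graph. An edge of length $l$ joins different parts with probability $O(l/R)$.*

**Fact 3.2 [2, 15].** *For every $s\ge2$, the edges can be divided into $s$ classes so that deleting any one class leaves treewidth $O(s)$. This takes polynomial time, and linear time for planar graphs.*

**Fact 3.3 [3, 4].** *Fix $\tau$. For a graph with $n'$ vertices and treewidth at most $\tau$, one can compute in $O(n')$ time a tree decomposition of width at most $\tau$. In the same time one can compute a rooted binary one of width at most $3\tau+2$ and depth $O(\log n')$.*

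**Fact 3.4 [29].** *Fix $\sigma>0$. A planar directed graph with integer lengths in $[1,W]$ can be preprocessed in $n\Lambda^{O(1)}$ time so that, for any $u,v$, an integer in $[d(u,v),(1+\sigma)d(u,v)]$ is returned in $\Lambda^{O(1)}$ time.*

For non-planar networks we replace Fact 3.4 by an all-pairs shortest path computation.

We need a directed form of Fact 3.1. Give each undirected edge the smallest length of an arc between its ends. The resulting distance $\bar d$ satisfies $d\le\gamma\bar d$. Apply Fact 3.1 with $R/\gamma$ and split each part into connected components, which cuts no further edges. We call the result an *$R$-partition* and its parts *clusters*. For some constant $\beta\ge1$:

- clusters are connected in the undirected graph;
- $d(x,y)\le R$ whenever $x,y$ share a cluster;
- an arc of length $l$ is cut with probability at most $\beta l/R$.

## 4 PROBLEM DEFINITION

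Let $F\ne\emptyset$ and $C$ be disjoint subsets of $V$, and let $D(S)=\sum_v w_v\,d(v,S)$. For each $v$ fix a nearest facility $f(v)\in F$, and put $h_v=d(v,f(v))$.

**Definition 4.1.** A **k-relocation** is a set $O\subseteq F\cup C$ with $|O|=|F|$ and $|O\setminus F|\le k$. It is reported as the pair $\langle F\setminus O,\ O\setminus F\rangle$. Its **gain** is $\Delta(O)=D(F)-D(O)$.

**Definition 4.2.** The **reassigned users** of $O$ and their **travel** are

$$X(O)=\{v: f(v)\notin O\ \text{ or }\ d(v,O)<h_v\},\qquad L(O)=\sum_{v\in X(O)}w_v\,d(v,O).$$

An *update* sets one weight to an integer in $[0,W]$, adds a vertex of $V\setminus F$ to $C$, or removes a vertex from $C$. A *query* supplies an integer $k\ge0$. The network and $F$ do not change.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$ and $\gamma\ge1$. There are a constant $c$ and a randomized index for planar road networks of asymmetry at most $\gamma$ such that:*

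1. *construction takes $O(n\Lambda^c)$ time;*
2. *every update takes $O(\Lambda^c)$ time;*
3. *every query returns a k-relocation $S$ in $O((k+1)\Lambda^c)$ time.*

*With probability at least $1-n^{-3}$ over the construction, every answer after every sequence of updates satisfies (1) for all k-relocations $O$.*

*The same holds for networks of asymmetry at most $\gamma$ that exclude a fixed minor. The constant $c$ then also depends on the minor, and construction takes $O(n^a\Lambda^c)$ time, where $a$ depends only on the minor.*

In particular, if an optimal relocation satisfies $\Delta(O)\ge\rho L(O)$, the answer has approximation ratio $1-\varepsilon-\varepsilon/\rho$ for the gain.

The *$p$-median problem* asks for a set of $p$ vertices, from a given set of sites, that minimizes $D$.

**Corollary 4.4.** *Fix $\varepsilon\in(0,1)$ and $\gamma\geq 1$. On planar road networks of asymmetry at most $\gamma$, a $(1+\varepsilon)$-approximate $p$-median can be found with probability at least $1-n^{-3}$ in $n\Lambda^{O(1)}$ time, for every $p$. For $W=n^{O(1)}$ this is $n^{1+o(1)}$.*

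## 5 A SOLUTION TO k-FR

We first replace the network by a few graphs of constant treewidth. We then define a score for relocations on these graphs, and finally maintain the best score under updates.

### 5.1 Sketching the Road Network

The first lemma lets us describe a short walk by a single intermediate vertex.

**Lemma 5.1.** *Fix $\tau,\ell\ge1$, and let $H$ have treewidth at most $\tau$. In linear time one can give each vertex $x$ a list $Y(x)$ of at most $(\tau+1)^\ell$ vertices such that:*

*(a) every walk from $x$ to $x'$ with at most $\ell$ edges contains a vertex of $Y(x)\cap Y(x')$;*

*(b) the bipartite graph joining a left copy of each $x$ to right copies of the members of $Y(x)$ has treewidth at most $(\tau+1)^{\ell+1}$.*

*Proof.* Root a tree decomposition of width at most $\tau$, and form $H^+$ by making every bag a clique. Order the vertices by the depth of their highest bag, breaking ties arbitrarily. The earlier neighbors of $x$ in $H^+$ all lie in the highest bag of $x$. Hence there are at most $\tau$ of them, and they are pairwise adjacent.

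Let $Y(x)$ consist of the vertices reachable from $x$ by at most $\ell$ steps to an earlier neighbor, including $x$ itself. The size bound follows.

For (a), take a shortest $x$–$x'$ path in $H^+$ among those using only vertices of the walk. No inner vertex is later than both of its neighbors on the path, since it could then be skipped. So the path descends from both ends to its earliest vertex, which lies in both lists.

For (b), replace each bag $B$ by the right copies of $\bigcup_{x\in B}Y(x)$. For each $y$, the set $\{x:y\in Y(x)\}$ is connected in $H^+$, so the new bags containing $y$ form a subtree. For each $x$, attach a leaf bag holding its left copy and $Y(x)$ to a node whose old bag contained $x$. This is a tree decomposition of the required width. □

**Definition 5.2.** A **host** is an undirected graph whose vertex set contains $V$. Each vertex $x$ has a location $\mathrm{loc}(x)\in V$, with $\mathrm{loc}(v)=v$ on $V$. Each edge has, in each direction, a positive integer length $\mathrm{len}(x,y)\ge d(\mathrm{loc}(x),\mathrm{loc}(y))$.

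For some ordered pairs $(u,v)$ of $V$, the host designates a walk from $u$ to $v$, called the **route**. The route of $(u,u)$ is empty. Given $\delta>0$, the host **preserves** $(u,v)$ if the route exists and has length at most $(1+\delta)d(u,v)$.

**Theorem 5.3.** *Fix $\delta\in(0,1)$, $\gamma$ and an excluded minor. There is a constant $\omega$ for which one can construct $J=O(\log n)$ hosts, each with $O(n\Lambda)$ vertices and treewidth at most $\omega$. Routes have $O(\Lambda)$ edges and are computable in $\Lambda^{O(1)}$ time. With probability at least $1-n^{-3}$, every ordered pair is preserved by at least $(1-\delta)J$ hosts. Construction takes $n\Lambda^{O(1)}$ time for planar networks, and $n^a\Lambda^{O(1)}$ time in general, with $a$ depending only on the minor.*

*Proof.* We describe one random host. Put

$$\sigma=\delta/10,\qquad m=\big\lceil(\log_2(\beta/\sigma^2)+1)/\sigma\big\rceil,\qquad \ell=2^m .$$

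*Scales and cells.* Choose $\xi$ uniformly from $\{0,\dots,m-1\}$ and let $R_t=2^{m(t-2)+\xi}$. Let $\theta=O(\Lambda)$ be the first index with $R_\theta\ge2^m nW$. For $0\le t<\theta$, draw independent $R_t$-partitions $\mathcal P_t$, and put $\mathcal P_\theta=\{V\}$.

The *cells of level $t$* are the parts of the common refinement of $\mathcal P_t,\dots,\mathcal P_\theta$. They form a tree, in which the parent of a cell is the cell of the next level containing it. Cells of level 0 are singletons because $R_0<1$.

*Lists.* For each $t<\theta$, contract the clusters of $\mathcal P_t$. The result is a minor of the network. Divide its edges into $\lceil\ell/\sigma\rceil$ classes by Fact 3.2 and delete a uniformly random class. The remaining graph $H_t$ has treewidth at most a constant $\tau$. Compute lists $Y_t$ for it by Lemma 5.1.

*The host.* Each cell has a *portal*, a host vertex located anywhere in that cell. The portals of level 0 are the vertices of $V$. For each cell $Q'$ of level $t+1$ and each child $Q$ of $Q'$, do the following.

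- Join the portal of $Q$ to the portal of $Q'$.
- Let $x$ be the cluster of $\mathcal P_t$ containing $Q$. For every $y\in Y_t(x)$, join the portal of $Q$ to a *hub* named $(Q',y)$, located anywhere in the cluster $y$.

Edge lengths are $(1+\sigma)$-estimates of the distances between locations, from Fact 3.4. There are $O(n)$ vertices and edges per level.

Distinct children of $Q'$ lie in distinct clusters of $\mathcal P_t$. So the piece created for $Q'$, without the portal of $Q'$, is a subgraph of the graph in Lemma 5.1(b). The pieces are glued at single portals along the tree of cells. Hence the treewidth is at most $\omega=(\tau+1)^{\ell+1}+1$.

For $u\ne v$, let $t$ be the highest level at which their cells differ. If their two portals of level $t$ share a hub, the route climbs from $u$ through its portals to level $t$, crosses the best common hub, and descends to $v$. Otherwise there is no route.

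Finally, contract all edges whose ends have the same location. This makes the lengths positive, merges no two vertices of $V$, and does not increase the treewidth.

*Preserving a pair.* Fix $u\ne v$ and a shortest directed path $\Pi$ from $u$ to $v$, of length $r\in[1,nW]$. We exclude four events in turn.

1. Some $R_t$ lies in $(\sigma r,\beta r/\sigma)$. This interval contains at most $\log_2(\beta/\sigma^2)+1$ powers of two, so the probability is at most $\sigma$. Otherwise, since $R_0\le\sigma r$ and $R_\theta\ge\beta r/\sigma$, there is $t$ with $R_t\le\sigma r$ and $R_{t+1}\ge\beta r/\sigma$. Condition on such a $\xi$.
2. Some $\mathcal P_s$ with $s>t$ cuts $\Pi$. The probability is at most $\sum_{s>t}\beta r/R_s\le2\sigma$.
3. $\mathcal P_t$ cuts more than $\ell$ arcs of $\Pi$. The expected number cut is at most $\beta r/R_t\le\sigma\ell$, so the probability is at most $\sigma$.
4. The deleted class contains one of the at most $\ell$ edges used by the contracted path. The probability is at most $\sigma$.

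Suppose that none occurs. Then $u$ and $v$ share their cell of level $t+1$, and their cells of level $t$ differ because $R_t<r$. By Lemma 5.1(a), their portals of level $t$ share a hub whose cluster contains a vertex $z$ of $\Pi$.

Measure the walk through this hub by true distances between locations. Climbing and descending each cost at most $\sum_{s\le t}R_s\le2R_t$. The two hub edges cost at most $d(u,z)+2R_t$ and $d(z,v)+2R_t$. The route therefore has length at most $(1+\sigma)(r+8R_t)\le(1+\delta)r$.

Thus a pair fails with probability at most $5\sigma=\delta/2$. Take $J=\lceil30\delta^{-1}\ln n\rceil$ independent hosts. By Chernoff's bound, a pair fails in more than $\delta J$ of them with probability at most $e^{-\delta J/6}\le n^{-5}$. A union bound finishes the proof. □

From now on, set $\delta=\varepsilon/(104\gamma^2)$ and assume that the event in Theorem 5.3 holds. It does not involve $F$, $C$, $k$ or the weights. The algorithm makes no further random choices.

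### 5.2 Scoring a Relocation

**5.2.1 Plans.** Give each host a binary tree decomposition from Fact 3.3. Let $q=O(\Lambda)$ bound both the number of levels in these decompositions and twice the number of edges in a route.

Let $b$ be least with $2^{1-b}\le\delta/(2q)$. A nonnegative integer is *round* if it has the form $i2^j$ with integers $0\le i<2^b$ and $j\ge0$. Rounding an integer up or down to a round one changes it by a factor of at most $1+2^{1-b}$. So $q$ successive roundings lose a factor of at most $1+\delta$. There are $O(\Lambda^2)$ round integers below any fixed polynomial in $nW$.

**Definition 5.4.** A **plan** on a host is a set $T\subseteq F\cup C$ together with a label $\lambda(x)$ for each host vertex. A label is $\infty$ or a round integer at most $4nW$. Every vertex $x$ must be **supported**, meaning that $\lambda(x)=\infty$, or $x\in T$, or some neighbor $y$ satisfies $\lambda(x)\ge\mathrm{len}(x,y)+\lambda(y)$.

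Since lengths are positive, induction on finite labels gives

$$\lambda(x)\ge d(\mathrm{loc}(x),T).\tag{2}$$

Every $T$ has a natural labeling $\lambda_T$. Evaluate a walk ending in $T$ backwards from 0, adding each edge length and rounding up. Let $\lambda_T(x)$ be the least value of a walk from $x$, or $\infty$ if there is none of value at most $4nW$. If $x\notin T$ has a finite label, the second vertex of a best walk supports it. So $(T,\lambda_T)$ is a plan.

Two routes together have at most $q$ edges, and $(1+\delta)^2\le1+3\delta\le2$. Hence, if $(u,v)$ and $(v,s)$ are preserved and $s\in T$, then

$$\lambda_T(u)\le(1+3\delta)\big(d(u,v)+d(v,s)\big).\tag{3}$$

Taking $v=s$ covers a single preserved pair.

**5.2.2 Credits and debits.** Charging every user its label would create an error proportional to $D(F)$. Instead, we ignore a small increase in a user's label, and charge for the ignored amount only if that user's facility closes.

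Call $v$ *linked* in a host if $(v,f(v))$ is preserved, and let $e_v=\lfloor3\delta h_v\rfloor$. A plan gives each user a credit $P_v$ and a debit $N_v$:

| | credit $P_v$ | debit $N_v$ |
|---|---|---|
| $v$ linked | $(h_v-\lambda(v))^+$ | $(\lambda(v)-h_v-e_v)^++e_v\cdot\mathbf 1[f(v)\notin T]$ |
| $v$ not linked | $0$ | $\lambda(f(v))$ |

Let $P=\sum_vw_vP_v$ and $N=\sum_vw_vN_v$, with $0\cdot\infty=0$. We consider only plans with finite $N$.

**Lemma 5.5.** *For every plan and every relocation $S\supseteq T$, we have $\Delta(S)\ge P-N$.*

*Proof.* We show that $h_v-d(v,S)\ge P_v-N_v$, using (2).

- If $v$ is not linked, then $d(v,S)\le h_v+\lambda(f(v))$.
- If $v$ is linked and $f(v)\in T$, then $d(v,S)\le\min(h_v,\lambda(v))=h_v-P_v$.
- If $v$ is linked and $f(v)\notin T$, then $N_v\ge(\lambda(v)-h_v)^+$. Hence $P_v-N_v\le h_v-\lambda(v)\le h_v-d(v,S)$. □

For the converse, a host may distort some distances of a relocation very badly. We cancel the few moves that depend on them, without changing the number of facilities.

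**Lemma 5.6.** *For every k-relocation $O$, some host has a plan with $|T|=|F|$, with $(1+\delta)|T\setminus F|<k+1$, and with*

$$(1-\delta)P-(1+\delta)N\ \ge\ \Delta(O)-52\gamma^2\delta\,\big(\Delta(O)+2L(O)\big).$$

*Proof.* Write $X=X(O)$, $o_v=d(v,O)$ and $g_v=h_v+o_v$. Users outside $X$ have $o_v=h_v$. Therefore

$$\Delta(O)=\sum_{v\in X}w_v(h_v-o_v),\qquad \Gamma:=\sum_{v\in X}w_vg_v=\Delta(O)+2L(O).$$

*Pairing the moves.* Let $A=O\setminus F$ and $Z=F\setminus O$. For $f\in Z$, choose $s(f)\in O$ with $d(f,s(f))=d(f,O)$. For each $a\in A$ with $s^{-1}(a)\ne\emptyset$, let $\mu(a)$ minimize $d(f,a)$ over $f\in s^{-1}(a)$. These choices are distinct, so we can extend $\mu$ to a bijection $A\to Z$.

Put $s'(f)=\mu(s(f))$ if $s(f)\in A$, and $s'(f)=s(f)$ otherwise. In the first case, with $a=s(f)$,

$$d(f,s'(f))\le d(f,a)+\gamma\,d(\mu(a),a)\le(1+\gamma)\,d(f,O).$$

If $f=f(v)$, then also $d(f,O)\le\gamma h_v+o_v$. Consequently,

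$$\max\{d(f,s(f)),\ d(f,s'(f))\}\le2\gamma^2g_v\qquad\text{whenever } f=f(v)\in Z.\tag{4}$$

*Cancelling moves.* Choose one of the $J$ hosts uniformly at random. Cancel $a\in A$ if, for $f=\mu(a)$, this host fails to preserve $(f,s(f))$ or $(f,s'(f))$. Also cancel a uniformly random subset of $A$ of size $\lfloor2\delta|A|\rfloor$. Each $a$ is cancelled with probability at most $4\delta$.

Obtain $T$ from $O$ by replacing every cancelled $a$ with $\mu(a)$, and use the labels $\lambda_T$. Then $|T|=|F|$ and $F\cap O\subseteq T\subseteq F\cup O$.

If $\delta|A|<1$, then $(1+\delta)|T\setminus F|<k+1$. Otherwise at least $\delta|A|$ moves are cancelled, and $(1+\delta)|T\setminus F|\le(1-\delta^2)k$.

*Users outside $X$.* Here $f(v)\in T$ and $d(v,T)=h_v$. If $v$ is linked, then (2), (3) and integrality give $h_v\le\lambda_T(v)\le h_v+e_v$. If not, its debit is $\lambda_T(f(v))=0$. In both cases $P_v=N_v=0$.

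*Users in $X$: a bound that always holds.* Let $f=f(v)$. If $f\notin T$, then $\mu^{-1}(f)$ was not cancelled, so both $(f,s(f))$ and $(f,s'(f))$ are preserved. Moreover, $T$ contains $s(f)$ or $s'(f)$. By (4), there is $y\in T$ such that $(f,y)$ is preserved and $d(f,y)\le2\gamma^2g_v$. If $f\in T$, the same holds with $y=f$.

Now (3) gives $\lambda_T(f)\le4\gamma^2g_v$, and $\lambda_T(v)\le6\gamma^2g_v$ if $v$ is linked. A linked user's debit is at most $\max(\lambda_T(v),e_v)$. Hence

$$P_v\le g_v,\qquad N_v\le6\gamma^2g_v.\tag{5}$$

In particular, $P_v-N_v\ge h_v-o_v-7\gamma^2g_v$.

*Users in $X$: the typical case.* Fix $a_v\in O$ with $d(v,a_v)=o_v$. With probability at least $1-6\delta$, the user $v$ is linked, $(v,a_v)$ is preserved, and $a_v\in T$. In that event (3) gives

$$P_v-N_v\ge h_v-\lambda_T(v)-e_v\ge h_v-o_v-3\delta g_v .$$

Summing over the users,

$$\mathbb E[P-N]\ge\Delta(O)-(3\delta+42\gamma^2\delta)\Gamma\ge\Delta(O)-45\gamma^2\delta\Gamma .$$

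By (5), $P+N\le7\gamma^2\Gamma$ always. Any outcome in which $P-N$ is at least its mean proves the lemma. □

### 5.3 The Index

**5.3.1 Algorithm design.** Lemma 5.6 tolerates separate relative errors in $P$, in $N$, and in the number $K=|T\setminus F|$ of opened sites. We can therefore index tables by rounded values of these three sums. Only the *balance* $|F\setminus T|-|T\setminus F|$ must be exact, and it is the value that the tables maximize.

All four quantities are sums of one term per host vertex. Each term depends only on the vertex's label and on whether it belongs to $T$. To see this for $N$, collect at each $f\in F$ the term

$$\mathbf 1[f\notin T]\sum_{v\text{ linked},\ f(v)=f}w_ve_v\ +\ \lambda(f)\sum_{v\text{ not linked},\ f(v)=f}w_v .\tag{6}$$

We store the two sums in (6). Each host vertex is *settled* at the highest node of the decomposition whose bag contains it. All its edges appear in bags at or below that node.

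A *state* at a node records three things:

- the label of each bag vertex, and whether it belongs to $T$;
- which bag vertices are already known to be supported;
- round integers $\tilde P,\tilde N,\tilde K$ for the vertices settled at or below the node.

> **Algorithm 1: Table at a node $\nu$**
>
> For every assignment of labels and memberships to the bag of $\nu$, and every choice of one entry per child that agrees with it on shared vertices:
>
> 1. Mark a bag vertex if it is marked in a child, has label $\infty$, belongs to $T$, or has a supporting neighbor in the bag.
> 2. Reject if a vertex settled at $\nu$ is unmarked, has an infinite term, or belongs to $T$ but not to $F\cup C$.
> 3. Add the terms of the vertices settled at $\nu$ to the children's sums. Round $\tilde P$ down, and round $\tilde N$ and $\tilde K$ up.
> 4. For each resulting state, keep a choice of largest balance. Store pointers to its child entries and its exact numbers of opened and closed sites.

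Construction computes all tables of all hosts from the leaves up.

A change of $w_v$ affects only the terms at $v$ and $f(v)$, because being linked does not depend on weights. A change of $C$ affects only Step 2 at one node. So an update recomputes, in each host, the tables at no more than two nodes and their ancestors.

> **Algorithm 2: Query with budget $k$**
>
> 1. Among the root entries of all hosts with $\tilde K<k+1$ and nonnegative balance, choose one maximizing $\tilde P-\tilde N$.
> 2. Follow its pointers to list all its opened sites and equally many of its closed sites.
> 3. Return the relocation $S$ that exchanges these two lists.

**5.3.2 Theoretical study.**

**Lemma 5.7.** *(a) Every root entry describes a plan with the stored balance and with $P\ge\tilde P$, $N\le\tilde N$ and $K\le\tilde K$.*

*(b) For every plan, some root entry has at least the plan's balance and satisfies $\tilde P\ge(1-\delta)P$, $\tilde N\le(1+\delta)N$ and $\tilde K\le(1+\delta)K$.*

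*Proof.* For (a), the bags containing a vertex are connected, so the pointers determine one consistent assignment. Step 2 ensures that it is a plan. Every vertex is counted once, and each rounding goes in the stated direction.

For (b), run Steps 1–3 with the plan's own assignment at every node. Nothing is rejected, because all edges of a vertex have been seen by the time it is settled. A parent's state depends only on its bag assignment and its children's states, and balances add. By induction, every state so obtained is in its table, with at least the plan's partial balance. All terms of $P$, $N$ and $K$ are nonnegative, and each passes through at most $q$ roundings. This gives the three bounds. □

*Proof of Theorem 4.3.* Fix any current weights and candidates, and any k-relocation $O$. By Lemmas 5.6 and 5.7(b), some root entry is eligible in Algorithm 2 and has

$$\tilde P-\tilde N\ \ge\ \Delta(O)-\frac\varepsilon2\big(\Delta(O)+2L(O)\big).$$

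The chosen entry scores at least as much. By Lemma 5.7(a), its plan opens at most $k$ sites and closes at least as many as it opens. So $S$ is a k-relocation containing $T$, and Lemma 5.5 gives

$$\Delta(S)\ge(1-\varepsilon/2)\Delta(O)-\varepsilon L(O).$$

This proves (1) when $\Delta(O)\ge0$. Taking $O=F$ gives $\Delta(S)\ge0$, which covers $\Delta(O)<0$.

Bags have constant size, and each label and rounded sum has $O(\Lambda^2)$ possible values. So a table is computed from its children in $\Lambda^{O(\omega)}$ time. There are $O(Jn\Lambda)$ tables, and an update recomputes $O(Jq)$ of them. A query scans $J$ root tables. It then finds each listed site in $O(q)$ steps, by entering only subtrees whose stored count is positive. Together with Theorem 5.3, this proves the time bounds. □

*Proof of Corollary 4.4.* Since $L(O)\le D(O)$, guarantee (1) with parameter $\varepsilon'$ implies

$$D(S)\le D(O)+\varepsilon' D(F).$$

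Start from any set $F_0$ of $p$ sites. Obtain $F_{i+1}$ by rebuilding the tables with $F=F_i$, taking the other sites as candidates, and querying with $k=p$. The hosts are reused. Every set of $p$ sites is a $p$-relocation, so

$$D(F_i)\le\frac{\mathrm{OPT}}{1-\varepsilon'}+(\varepsilon')^i\,n^2W^2.\tag{7}$$

Take $\varepsilon'=\varepsilon/3$. After $O(\Lambda)$ rounds, $D(F_i)\le(1+\varepsilon/2)\mathrm{OPT}+\varepsilon/2$. Costs are integers, so $D(F_i)\le(1+\varepsilon)\mathrm{OPT}$, including when $\mathrm{OPT}=0$. □

## 6 FURTHER STUDY OF THE GUARANTEE

We now show that the three main qualifications of Theorem 4.3 are needed, even for a single query.

**Proposition 6.1.** *Unless NP ⊆ BPP, no randomized polynomial-time algorithm achieves any of the following with probability at least $2/3$, even for $W=n^{O(1)}$:*

*(a) a positive gain whenever one exists, on undirected planar networks;*

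*(b) guarantee (1) for a fixed $\varepsilon<1$, on planar networks of unrestricted asymmetry;*

*(c) guarantee (1) for a fixed $\varepsilon<2/(e+2)$, on arbitrary undirected networks.*

*Proof.* Success can be amplified by repeating and keeping the best answer. In each case we iterate the algorithm with $k=|F|=p$, as in Corollary 4.4.

(a) Take a connected planar graph with unit lengths and weights, in which every vertex is a site. Each round improves a non-optimal set by at least 1, so $n^2$ rounds find an optimum. The optimum equals $n-p$ exactly when there is a dominating set of size $p$. Deciding this is NP-hard [21].

(b) Take a connected planar graph with $m$ edges, and let its vertices be the sites. Subdivide each edge by a user of weight 1, and give the sites weight 0. Arcs from a user to its two ends have length 1. The reverse arcs have length $M=\lceil m/(1-\varepsilon)\rceil+1$. A set of $p$ sites costs $m$ if it is a vertex cover, and more than $M$ otherwise. By (7), polynomially many rounds find a cover if one exists. Planar vertex cover is NP-hard [21].

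(c) By (7), we would approximate $p$-median within any factor above $1/(1-\varepsilon)$, and $1/(1-\varepsilon)<1+2/e$. Any constant factor below $1+2/e$ is NP-hard, by the reduction from maximum coverage with lengths 1 and 3 [18, 22]. □

Part (a) conflicts with the multiplicative ratio stated for the algorithm FR2FP in [30, Theorem 5.10]. The following example shows that this ratio fails.

**Example 1.** Take the undirected path $x$–$z$–$y$ with unit lengths and weights $w_x=w_y=2$, $w_z=1$. Let $F=\{x,y\}$, $C=\{z\}$ and $k=1$, so that $D(F)=1$. FR2FP builds its answer greedily from the empty set. It first selects $z$, whose cost is 4 against 5 for either end, and then selects one end. The result costs 2 and has gain $-1$, while keeping $F$ has gain 0.

The greedy bound used in [30] requires an objective that is nonnegative on the empty set, and the gain is not.

## 7 CONCLUSION

On planar road networks of bounded asymmetry, k-FR can be solved up to an arbitrarily small error that involves only the reassigned users. One index serves every budget, follows user movement in polylogarithmic time, and answers in time proportional to the budget up to polylogarithmic factors.

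Two questions remain. The dependence on $\varepsilon$ is far too large for practice, and we do not know how much of it is necessary. Carrying out a relocation changes $F$ and currently requires rebuilding the tables. It would be valuable to support this operation in polylogarithmic time per moved facility.
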